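# The Effect of Chance and Branching on Goal-Directed Exploration against an Adversary

Claude

*Autonomous unpublished manuscript*

**Keywords:** action models, action-penalty representation, branching factor, complexity, goal-directed exploration, imprecise transition probabilities, lower bounds, Q-hat-learning, Q-learning

## Abstract

An agent has to reach a goal in an unknown state space with $n$ non-goal states, $e$ state-action pairs, and goal distances at most a known bound $d$. Earlier work showed that $O(ed)$ action executions suffice even if an adversary picks the outcome of every action. We let the adversary pick a probability distribution over outcomes from an unknown set, and prove that no algorithm then retains this bound. Up to logarithmic factors, the worst-case complexity becomes $ed\min(n,d)$. For $n\ge d$, ordinary Q-learning with action penalties and a learning rate of about $1/d$ attains it, so learning action models cannot improve the worst case by more than such factors.

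The exponent of $d$ also depends on the number $b$ of possible successors of an action. For $n\ge d^3$, again up to logarithmic factors, the complexity is $ed^{3/2}$ for $b=2$, $ed^{7/4}$ for $b=3$, and at least $ed^{2-1/(2b-2)}$ for every fixed $b\ge2$. For fixed $b$, neither chance alone nor an adversary alone raises the exponent above one. We count action executions only: the algorithms other than Q-learning use exhaustive search.

---

This report determines how long it takes to reach a goal when chance and an adversary act together. Koenig and Simmons [9, 10] analyzed Q-learning [16] in deterministic state spaces and $\hat{\text{Q}}$-learning [6] in adversarial ones. The following model contains both settings. It also covers actions whose success probabilities change over time within unknown limits.

A state space has a finite set $S$ of states, one of which is the goal. (Several goal states can be merged.) Every other state $s$ has a finite nonempty set $A(s)$ of actions, and every pair $(s,a)$ has a finite nonempty set $P(s,a)$ of distributions on $S$. In one *step*, the agent executes an action $a$ in its state $s$. Then *nature*, who knows the whole history, picks $p\in P(s,a)$, and the successor $s'$ is drawn from $p$. The agent observes $s'$ but not $p$.

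The state space is *non-deterministic* if all distributions are point masses, and *probabilistic* if every $P(s,a)$ has one element. Its *branching factor* is the largest size of the union of the supports of the distributions in one set $P(s,a)$. The *goal distance* $gd(s)$ is the infimum, over the strategies of an agent that knows $P$, of the worst-case expected number of steps from $s$ to the goal. Conditioning on the first action gives

$$gd(s)\ \ge\ 1+\min_{a\in A(s)}\max_{p\in P(s,a)}\mathbb E_p\,gd(s')\qquad\text{for non-goal } s.\tag{1}$$

Fix integers $e\ge n\ge1$ and $d\ge2$. We consider state spaces with at most $n$ non-goal states, at most $e$ pairs, and $gd\le d$ everywhere. The agent knows $S$, the goal, the action sets and these bounds, but not $P$. It may randomize. The *complexity* of a class of such spaces is the least $T$ for which some agent reaches the goal within $T$ steps with probability at least $1/2$, in every space of the class, from every start state, and against every nature. Restarting such an agent gives at most $2T$ steps in expectation. We write $\ell=\lceil\log_2(ed)\rceil$, and a tilde hides powers of $\ell$.

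| State spaces | Complexity |
|---|---|
| non-deterministic | $O(ed)$, by [9, Theorems 10 and 11] |
| probabilistic, fixed branching factor $b\ge 2$ | $\tilde\Theta(ed)$, by a standard argument |
| general, $b=2$, $n\ge d^3$ | $\tilde\Theta(ed^{3/2})$ |
| general, $b=3$, $n\ge d^3$ | $\tilde\Theta(ed^{7/4})$ |
| general, fixed $b\ge4$, $n\ge d^3$ | between $\tilde\Omega(ed^{2-1/(2b-2)})$ and $\tilde O(ed^2)$ |
| general, any branching factor | $\tilde\Theta(ed\min(n,d))$ |

The model is that of robust Markov decision processes [7]. Earlier work on learning against an unobserved opponent bounds the regret over $K$ episodes of fixed length. Tian et al. [15] obtained order $K^{2/3}$. Appel and Kosoy [1] obtained order $\sqrt K$ when nature moves after the agent, as it does here, and Liu et al. [12] obtained it for simultaneous moves. For probabilistic state spaces, the regret bound of Tarbouriech et al. [14] specializes to $\tilde O(edn)$ steps for reaching the goal once. Our question is how the time to this first success grows with $d$. We know of no published lower bound for it beyond $\Omega(ed)$.

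We borrow several tools. Summing value changes along the trajectory is the argument of [9, Theorem 9]. Our second algorithm combines halving [11] with hypotheses that place bets, an idea used in another form in [1]. Theorem 6 counts caps as in the approximation of convex bodies [5]. The lower bounds use the hidden-arm argument of [2, 8] and path copying from persistent data structures [4].

We begin with a noise-tolerant version of the goal distances and derive all upper bounds from it. We next analyze a search game and build state spaces in which nature can make the agent play it many times over. The complexity results are collected last, in Theorem 14. A superscript $t$ denotes the value of a variable after $t$ steps.

A *hypothesis* is a pair $h=(W,\pi)$, where $W:S\to\{0,\dots,12d\}$ vanishes at the goal and $\pi(s)\in A(s)$ for every non-goal state $s$. Put

$$x_h(s,s')=W(s')-W(s)+\tfrac12,\qquad \delta=\frac1{8\sqrt d},\qquad\lambda=\frac1{216d}.$$

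**Theorem 1** *There is a hypothesis $h^*=(W^*,\pi^*)$, with $W^*\ge1$ outside the goal, that has the following property. Let $\Delta=W^*(s')-W^*(s)$ and $y(s,s')=\Delta+2+\delta|\Delta|$. Then $\mathbb E_p\exp(\mu\,y(s,s'))\le1$ for all non-goal $s$, all $p\in P(s,\pi^*(s))$ and all $\mu\in[0,\lambda]$.*

Proof: Let $\pi^*$ attain the minimum in (1). Let $W^*=\lceil f(gd)\rceil$, where $f(v)=16v-4v^2/d$. On $[0,d]$ we have $8\le f'\le16$ and $0\le f\le12d$. Put $Z=gd(s')-gd(s)$, so that $\mathbb E_pZ\le-1$. Then

$$\Delta\le f'(gd(s))Z-4Z^2/d+1,\qquad|\Delta|\le16|Z|+1.$$

The second inequality gives $\delta|\Delta|\le 2|Z|/\sqrt d+1/8\le Z^2/d+9/8$. Hence $\mathbb E_py\le-3-3\,\mathbb E_pZ^2/d$.

Moreover, $|y|\le18|Z|+4$, so $\mu|y|\le1$ and $\mu y^2\le3Z^2/d+1$. Therefore $\mathbb E_p\exp(\mu y)\le1+\mu\,\mathbb E_p(y+\mu y^2)\le1$. ∎

**Theorem 2** *Let a sum start at zero at a stopping time and change by $\beta^ty(s^t,s^{t+1})$ in each step. Suppose that $\beta^t\in[0,1]$ is fixed before $s^{t+1}$ is drawn, and that $\beta^t=0$ unless $a^t=\pi^*(s^t)$. Then the sum ever exceeds $\theta>0$ with probability at most $\exp(-\lambda\theta)$.*

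Proof: By Theorem 1, the exponential of $\lambda$ times the sum is a nonnegative supermartingale that starts at one. The claim is its maximal inequality. ∎

Algorithm **Alg1** is undiscounted Q-learning with action-penalty representation. We reverse the signs, so that the values are costs. All Q-values start at zero, $U(s)=\min_aQ(s,a)$, and $U=0$ at the goal. In state $s$ the agent executes any action $a$ with $Q(s,a)=U(s)$, observes $s'$, and sets

$$Q(s,a):=(1-\alpha)Q(s,a)+\alpha(1+U(s')),\qquad\text{where }\alpha=\lambda/(20\ell).$$

**Theorem 3** *Alg1 reaches the goal within $O(ed^2\ell)$ steps with probability at least $1/2$.*

Proof: Let $T=\lfloor26ed/\alpha\rfloor+1$. Fix a non-goal state $s$, and let $s'_j$ be the outcome of the $j$th execution of $(s,\pi^*(s))$. Define $X_0=0$ and $X_j=(1-\alpha)X_{j-1}+\alpha(1+W^*(s'_j))$. Since $W^*(s)\ge1$,

$$X_j-W^*(s)+1\le\alpha\sum_{i\le j}(1-\alpha)^{j-i}y(s,s'_i).$$

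Count the terms of executions that never occur as zero. By Theorem 1, the exponential of $\lambda/\alpha$ times the right side has expectation at most one. So the probability that $X_j$ is defined and exceeds $W^*(s)$ is at most $\exp(-20\ell)$. Since $nT\exp(-20\ell)\le1/2$, with probability at least $1/2$ this happens for no $s$ and no $j\le T$. Assume this event.

By induction on the steps, $U(s)\le Q(s,\pi^*(s))\le X_j\le W^*(s)$ for every non-goal $s$, where $j$ counts the executions of $(s,\pi^*(s))$ so far. Thus all Q-values stay below $13d$ during the first $T$ steps.

We also have $U^{t+1}(s^{t+1})\le U^t(s^{t+1})+\alpha$. Indeed, the value of the successor changes only if $s^{t+1}=s^t$, and then the updated Q-value grows by exactly $\alpha$. If the agent made $T$ steps, we would obtain

$$\frac{13ed}{\alpha}\ge\frac1\alpha\sum_{s,a}Q^T(s,a)=\sum_{t<T}\big(1+U^t(s^{t+1})-U^t(s^t)\big)\ge(1-\alpha)T\ge\frac T2,$$

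which contradicts the choice of $T$. ∎

For $n<d$ we do better by testing many hypotheses with each step. Let $H$ be a set of hypotheses and let $\kappa>0$ satisfy $|H|>e\kappa$. A *coalition* for $(s,a)$ is a distribution $\nu$ on $\{(W,\pi)\in H:\pi(s)=a\}$ with $\nu(h)\le1/\kappa$ for all $h$. Every non-goal state has an action with a coalition. For a function $U$ that vanishes at the goal, let $\Gamma U$ vanish at the goal, and elsewhere let

$$(\Gamma U)(s)=\min_{a,\nu}\ \max_{s'\in S}\Big(U(s')-\mathbb E_\nu[W(s')-W(s)]\Big),\tag{2}$$

where $\nu$ ranges over the coalitions for $(s,a)$.

**Theorem 4** *The functions $\Gamma^k0$ increase to a fixed point $U_H$ of $\Gamma$ with $0\le U_H\le12d$. If $H'\subseteq H$ and $|H'|>e\kappa$, then $U_{H'}\ge U_H$.*

Proof: The operator $\Gamma$ is monotone and nonexpansive in the maximum norm. Taking $s'=s$ shows that $\Gamma U\ge U$. For $0<\gamma<1$, the contraction $\gamma\Gamma$ therefore has a fixed point $U\ge0$. We show that $U\le12d$.

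If $(s,a)$ has a coalition, the minimax theorem gives a distribution $p$ on $S$ such that

$$(\Gamma U)(s)\le\mathbb E_\nu\big[W(s)+\mathbb E_p(U-W)\big]$$

for all its coalitions $\nu$. Let $X(s,a)$ consist of the hypotheses in $H$ with $\pi(s)=a$ and $(\Gamma U)(s)>W(s)+\mathbb E_p(U-W)$. Then $|X(s,a)|<\kappa$, since otherwise the uniform distribution on $X(s,a)$ would be a coalition that violates the display. If $(s,a)$ has no coalition, let $X(s,a)$ consist of all hypotheses in $H$ with $\pi(s)=a$. Again $|X(s,a)|<\kappa$.

Since $|H|>e\kappa$, some $(W,\pi)\in H$ lies in none of these sets. For it and every non-goal $s$,

$$U(s)=\gamma(\Gamma U)(s)\le W(s)+\gamma\max_{s'}\big(U(s')-W(s')\big).$$

As $U-W$ vanishes at the goal, this forces $U\le W\le12d$.

A limit point of these functions as $\gamma\to1$ is a fixed point of $\Gamma$ with values in $[0,12d]$. It bounds the increasing sequence $\Gamma^k0$, whose limit is a fixed point by continuity. Finally, shrinking $H$ removes coalitions and so can only increase $\Gamma$. ∎

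Algorithm **Alg2** maintains a set $H$ that initially contains all hypotheses, and works in epochs. At the start of an epoch it sets $M=|H|$ and $\kappa=M/(2e)$, and gives every hypothesis an account with balance zero. The epoch ends as soon as $|H|\le M/2$.

In state $s$, the agent takes $a$ and $\nu$ that attain the minimum in (2) for $U=U_H$. It executes $a$, observes $s'$, and adds $\kappa\nu(h)x_h(s,s')$ to the balance of every $h\in H$. It then removes all hypotheses whose balance exceeds a threshold $\theta$. It stops if $H$ is empty.

**Theorem 5** *For a suitable $\theta=O(d\ell)$, Alg2 reaches the goal within $O(edn\ell^2)$ steps with probability at least $1/2$.*

Proof: There are at most $(13de)^n$ hypotheses, and thus at most $k=1+n\log_2(13de)=O(n\ell)$ epochs. Let $\theta=\lambda^{-1}\ln(2k)$. Since $x_{h^*}\le y$ and $\kappa\nu(h^*)\le1$, Theorem 2 shows that $h^*$ is never removed, with probability at least $1/2$.

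Suppose that an epoch has lasted $T$ steps, and let $U^t$ be the function used at time $t$. Because $U^t$ is a fixed point of (2), that step increases the sum of the balances by at least $\kappa\big(\frac12+U^t(s^{t+1})-U^t(s^t)\big)$. During the epoch, $U^t$ is nondecreasing in $t$ and lies in $[0,12d]$. Hence

$$\sum_t\big(U^t(s^{t+1})-U^t(s^t)\big)\ge-12d-12nd.$$

No balance, including the last balance of a removed hypothesis, exceeds $\theta+13d$. So $\kappa\big(T/2-12(n+1)d\big)\le M(\theta+13d)$, which gives $T=O(ed\ell)$. Within $O(edn\ell^2)$ steps, therefore, either the goal is reached or $H$ is empty. ∎

We now turn to branching factors $b\in\{2,3\}$. Fix a pair $(s,a)$ that has been executed, and let $s_0,\dots,s_k$ be its successors observed so far, where $k\le b-1\le2$. For a hypothesis $h$, the numbers $x_j=x_h(s,s_j)$ satisfy $\frac12\le|x_j|\le13d$. Let $c_j$ be the number of the form $\pm2^i$, with $i$ an integer, for which $x_j/c_j\in(\frac12,1]$. Put $\beta=x_0/c_0$ and define $z_j$ by

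$$x_j=\beta c_jz_j.$$

Then $z_0=1$. We call $c$ the *scale* and $z=(z_1,\dots,z_k)\in[\frac12,2]^k$ the *shape* of $h$ at $(s,a)$. There are $O(\ell^b)$ scales.

Algorithm **Alg3** keeps a convex polygon of shapes for every executed pair and every scale. It is initially $[\frac12,2]^k$ and may be a segment, a point, or empty. Each vertex $v$ carries weights $w_v(0),\dots,w_v(k)$, which are zero when the vertex is created. They define the affine function

$$F_v(z)=\sum_{j=0}^kw_v(j)c_jz_j\qquad(z_0=1).$$

A hypothesis $(W,\pi)$ is *plausible* if, at every executed pair $(s,\pi(s))$, its shape lies in the polygon of its scale. The agent selects any plausible hypothesis and follows its policy. Before executing a pair that it has executed before, it writes the shape as a convex combination $\sum_v\mu_vv$ of the vertices of that polygon. There are two cases:

- The successor is a known state $s_j$. The agent adds $\beta\mu_v$ to $w_v(j)$ for each vertex $v$. Then, as long as some current vertex has $F_v(v)>\theta$, it *cuts* the polygon: it removes every point within distance $\delta/2$ of a point $z'\in\mathbb R^k$ with $F_v(z')>\theta$.
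- The successor is new for this pair, as it is on the first execution. The agent initializes all polygons of the pair afresh.

After every step with a cut or a new successor, the agent again selects a plausible hypothesis. It stops if there is none.

**Theorem 6** *For $b\in\{2,3\}$, the total number of cuts made and vertices created by Alg3 is $O(e\ell^bd^{b/4})$.*

Proof: There are $O(e\ell^b)$ polygons altogether, since each pair is initialized at most $b$ times. A cut intersects a polygon with a half-space or empties it. As $k\le2$, it creates at most two vertices.

Take a cut at $v$ that does not empty the polygon, and let $\omega$ be the unit vector in the direction of the gradient of $F_v$. Every remaining point satisfies $\omega\cdot z<\omega\cdot v-\delta/2$. The set of points within distance one of the polygon therefore loses the cap

$$\{v+u:\ |u|\le1,\ \omega\cdot u\ge1-\delta/2\}.$$

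This cap has $k$-dimensional volume $\Omega(\delta^{(k+1)/2})$, and the set initially has volume $O(1)$. So each polygon is cut $O(\delta^{-b/2})=O(d^{b/4})$ times. ∎

**Theorem 7** *For branching factor at most $b\in\{2,3\}$ and a suitable $\theta=O(d\ell)$, Alg3 reaches the goal within $O(ed^{1+b/4}\ell^{b+1})$ steps with probability at least $1/2$.*

Proof: By Theorem 6, some $V=O(e\ell^bd^{b/4})$ bounds the numbers of vertices, new successors and selections. Let $\theta=2\lambda^{-1}\ln(2V)$.

Suppose that a cut at $v$ removes the shape $z$ of $h^*$ from the polygon of its scale at $(s,\pi^*(s))$. Then $F_v(z')>\theta$ for some $z'$ with $|z'-z|\le\delta/2$. With the values $x_j$ and $\beta$ of $h^*$, we have $|c_j|\le2|x_j|$, and so

$$\beta c_jz'_j\le x_j+\delta|x_j|\le y(s,s_j).$$

Hence $\sum_jw_v(j)y(s,s_j)>\theta/2$. For as long as $v$ exists, this sum has the form required by Theorem 2. A union bound over the vertices shows that $h^*$ always remains plausible, with probability at least $1/2$.

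Now suppose that the agent has made $T$ steps, using $h^t=(W^t,\pi^t)$ at time $t$. A step to a known successor $s_j$ increases $\sum_vF_v(v)$ by $\sum_v\beta\mu_vc_jv_j=x_j$. No value $F_v(v)$ ever exceeds $\theta+52d$. Thus

$$\sum_{t<T}x_{h^t}(s^t,s^{t+1})\le V(\theta+52d)+13dV.$$

The differences $W^t(s^{t+1})-W^t(s^t)$ telescope between selections, so the left side is at least $T/2-12dV$. This gives $T=O(Vd\ell)$. Within this many steps, either the goal is reached or no hypothesis is plausible. ∎

For comparison we record that chance alone is harmless when the branching factor is small. The proof is the usual confidence-set argument [8, 13].

**Theorem 8** *Probabilistic state spaces with branching factor at most $b$ have complexity $O(edb\ell^2)$.*

Proof: We may assume $b\le n+1$. Let $T=Cedb\ell^2$ for a large constant $C$. For an executed pair with true distribution $p$, let $N$ be the largest power of two not exceeding its number of executions, and let $\hat p$ be the empirical distribution of its first $N$ outcomes. We have $\|\sqrt{\hat p}-\sqrt p\|_2^2\le\mathrm{KL}(\hat p\|p)$. For fixed $N$, the right side exceeds $\theta/N$ with probability at most $(N+1)^b\exp(-\theta)$ [3, Theorem 11.2.1]. For a suitable $\theta=O(b\log T)$, such a deviation occurs within $T$ steps with probability at most $1/4$.

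Initially, and whenever some $N$ is first defined or changes, the agent selects a hypothesis $h=(W,\pi)$ to follow. It requires that every executed pair $(s,\pi(s))$ admits a distribution $q$ with $\|\sqrt{\hat p}-\sqrt q\|_2^2\le\theta/N$ and $\mathbb E_q\exp(\lambda x_h)\le1$. Until the first deviation, $h^*$ qualifies, and the Cauchy–Schwarz inequality gives

$$\mathbb E_p\exp(-\lambda x_h)\ge\Big(\sum_{s'}\sqrt{p(s')q(s')}\Big)^2\ge1-4\theta/N.$$

So each step increases $\exp(-\lambda W(s^t))\in[\frac12,1]$ by at least $\lambda/4-8\theta/N$ in expectation, where we take $N=1$ for a first execution. Both the number of selections and the sum of $1/N$ over all steps are $O(e\log T)$.

Stop at the goal, at the first deviation, or at time $T$. The expected stopping time is $O(edb\log^2T)$, which is at most $T/4$ for large $C$. Markov's inequality completes the proof. ∎

The lower bounds rest on the following *ladder game*. A token starts on rung $m$ of a ladder with rungs $0,\dots,m$, and the player wins when it reaches rung $0$. Each rung $r\ge1$ has $N$ arms. One of them is *secret*, chosen uniformly and independently for each rung.

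In each *round*, the token is *reset* to rung $m$ with a fixed probability. Otherwise the player pulls an arm of the current rung and sees a signal, drawn from a distribution $q^*$ if the arm is secret and from $q$ if it is not. The signal determines whether the token moves up, moves down, or stays. Under $q$ it moves up with probability $g(\frac12+\varepsilon)$ and down with probability $g(\frac12-\varepsilon)$. Under $q^*$ these two probabilities are exchanged. A move up from rung $m$ leaves the token there. We assume $0<g\le1$, $0<\varepsilon\le\frac18$ and $\mathrm{KL}(q\|q^*)\le I$.

**Theorem 9** *There are absolute constants $c_0\in(0,1)$ and $N_0$ such that, if $N\ge N_0$ and $\tau\le c_0mN/I$, every player wins within $\tau$ rounds with probability at most $2^{-m}+\tau\exp(-\varepsilon m)$.*

Proof: The posterior distribution of the secrets is a product over the rungs, and each factor depends only on the pulls and signals at its rung. Call a rung *exposed* from the moment at which one of its arms has posterior probability above $1/4$. Let $k=16\tau/m$.

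First take a single rung, and a player who makes at most $k$ pulls and may then name an arm. Let $\mathbb P_\xi$ be the law of this experiment when $\xi$ is secret, and $\mathbb P_0$ its law when all arms use $q$. If $k_\xi$ is the expected number of pulls of $\xi$ under $\mathbb P_0$, then $\mathrm{KL}(\mathbb P_0\|\mathbb P_\xi)\le Ik_\xi$. By the inequalities of Pinsker and Jensen, the secret is named with probability at most

$$\frac1N\sum_\xi\Big(\mathbb P_0(\xi\text{ is named})+\sqrt{Ik_\xi/2}\Big)\le\frac1N+\sqrt{\frac{Ik}{2N}}\le2^{-34}$$

for suitable $c_0$ and $N_0$. A player who names the most probable arm upon exposure is right with conditional probability above $1/4$. Hence every strategy exposes a rung within its first $k$ pulls with probability at most $2^{-32}$.

Let $Y_r$ be the largest conditional probability of this event for rung $r$, over all continuations of the history at that rung. A round changes at most one $Y_r$ and does not increase it in expectation. So for each set $D$ of rungs, $\prod_{r\in D}Y_r$ is a supermartingale. All rungs of $D$ are therefore exposed within their first $k$ pulls with probability at most $2^{-32|D|}$. By a union bound, this happens to $m/16$ or more rungs with probability at most $2^m2^{-2m}$. Fewer than $m/16$ rungs receive more than $k$ pulls in $\tau$ rounds. Thus, except with probability $2^{-m}$, fewer than $m/8$ rungs are exposed in these rounds.

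Put $\omega_m=1$. Let $\omega_{r-1}=\omega_r\exp(-5\varepsilon)$ if rung $r$ is currently exposed, and $\omega_{r-1}=\omega_r\exp(2\varepsilon)$ otherwise. Let $\Psi=\omega_r+\dots+\omega_{m-1}$ when the token is on rung $r$.

Given the player's information, the ratio of the probabilities of moving up and down is at least $\frac{1-2\varepsilon}{1+2\varepsilon}\ge\exp(-5\varepsilon)$ on every rung. On an unexposed rung it is at least $\frac{1+\varepsilon}{1-\varepsilon}\ge\exp(2\varepsilon)$. So the expected change of $\Psi$ caused by a move is at most zero below rung $m$, and at most one on rung $m$. Resets and exposures cannot increase $\Psi$. Hence $\mathbb E\Psi\le\tau$ when the game is stopped at a win or after $\tau$ rounds.

A win with fewer than $m/8$ exposed rungs has $\Psi\ge\omega_0\ge\exp(\varepsilon m)$. Markov's inequality gives the claim. ∎

One ladder game delays the agent for about $ed$ steps. We will let nature hide new secrets among almost the same arms $B$ times. The difficulty is that the sets $P(s,a)$ are fixed. A newly secret arm retains all the bad distributions that nature used for it earlier, and yet it must guarantee progress. We arrange for those earlier outcomes to be slightly closer to the goal than the current ones.

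A *ladder space* is a state space determined by independent uniform secrets $\xi_{i,r}$, for *phases* $i=1,\dots,B$ and rungs $r=1,\dots,m$. Here $B\ge2$ is a power of two. Its states and action sets do not depend on the secrets. It has *hubs* $z_{i,r}$, and we let $z_{i,0}$ denote the goal and $z_{i,m+1}$ denote $z_{i,m}$. Given offsets $0\le v_1\le\dots\le v_B$, put

$$\sigma=1/(g\varepsilon),\qquad\Lambda=v_B+\sigma m.$$

The *level* of the hub $z_{i,r}$, for $1\le r\le m$, is $v_i+\sigma r$. The goal counts as a hub of level zero.

The start state is the root of a binary tree with leaves $z_{1,m},\dots,z_{B,m}$. Each inner state of this tree has one action, for which nature picks a child. Each non-goal hub has one action, with one distribution. It leads to the start state with probability $1/\Lambda$ (a reset), and otherwise to a state from which the agent can choose one of $N$ arms. We require three properties:

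- **(L1)** From every non-goal state, the next hub is reached within $R$ steps, whatever the agent and nature do.
- **(L2)** For each phase $i$, nature has a strategy under which the moves among $z_{i,0},\dots,z_{i,m}$ form a ladder game with secrets $\xi_{i,1},\dots,\xi_{i,m}$ and parameters $g,\varepsilon,I$. Everything the agent observes under it is determined by its own choices, the resets, the signals, and the secrets of earlier phases.
- **(L3)** If the agent leaves $z_{i,r}$ without a reset and pulls $\xi_{i,r}$, then the expected level of the next hub is at most $v_i+\sigma r-2$, whatever nature does.

**Theorem 10** *In a ladder space, $gd\le R(\Lambda+1)$ for all values of the secrets. Let $N\ge N_0$, and let $\tau\le c_0mN/I$ be a positive even integer. Then for every agent there are secrets and a strategy of nature under which it reaches the goal within $B\tau/2$ steps with probability at most*

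$$B\Big(2^{-m}+\tau\exp(-\varepsilon m)+\exp\big(-\tau/(2\Lambda)\big)\Big).\tag{3}$$

Proof: An informed agent pulls $\xi_{i,r}$ after leaving $z_{i,r}$. All levels lie in $[0,\Lambda]$. By (L3), the expected level then drops by at least $2-\Lambda\cdot(1/\Lambda)=1$ from one hub to the next, resets included. The expected number of such moves is thus at most $\Lambda$, and (L1) gives the first claim.

Against the given agent, nature plays the phases in order. It ends each phase at the first reset that follows the first $\tau/2$ rounds of that phase. Condition on the history before phase $i$ and on the secrets of earlier phases. By (L2), the secrets of phase $i$ are still independent and uniform, so Theorem 9 bounds the probability of reaching the goal in the first $\tau$ rounds of the phase. The phase lasts more than $\tau$ rounds with probability at most $(1-1/\Lambda)^{\tau/2}$.

If neither event occurs in any phase, the agent makes more than $B\tau/2$ steps without reaching the goal. This proves (3) on average over the secrets, and hence for some fixed secrets. ∎

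For small parameters we use a simpler example. Take one non-goal state with $e$ actions. One of them, chosen uniformly, leads to the goal with probability $1/d$, and all other outcomes are self-loops. The agent learns nothing before it succeeds, so it succeeds within $t$ steps with probability at most $t/(ed)$. This *one-state example* is probabilistic, has branching factor two, and has complexity at least $ed/3$.

**Theorem 11** *Without a restriction on the branching factor, the complexity is $\Omega(ed\min(n,d)/\ell^4)$.*

Proof: By the one-state example, we may assume $n,d\ge C\ell^2$ for a large constant $C$. Put

$$m=24\ell,\qquad\varepsilon=\tfrac18,\qquad\sigma=\frac d{4m\ell},\qquad g=\frac8\sigma\le1,\qquad v_i=4i.$$

Let $L$ be the largest power of two not exceeding $n/(8m)$. Let $B$ be the largest power of two not exceeding $\min(L,d/16)/\ell$.

Without a reset, $z_{i,r}$ leads to the root of a complete binary tree $T_{i,r}$ with $L$ leaves. Each inner state has two deterministic actions, which lead to its children. Each leaf has $\lfloor e/n\rfloor$ actions. These are the $N=L\lfloor e/n\rfloor$ arms, indexed by leaf position and action.

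The trees of one rung overlap. We obtain $T_{i+1,r}$ from $T_{i,r}$ by making fresh copies of the states on the path from the root to the leaf of $\xi_{i,r}$, including both ends. The copies point to the same subtrees off the path as the originals. The originals remain in the state space but belong to no later tree. We name the fresh states by phase, rung and depth, so that the set of states does not depend on the secrets.

An action of a leaf has one distribution for each tree $T_{i,r}$ that contains the leaf. It leads to $z_{i,r+1}$, $z_{i,r-1}$ and $z_{i,r}$ with the probabilities of the ladder game, using those of a secret arm exactly if the action is $\xi_{i,r}$. The signal is the move itself. So (L1) holds with $R=\ell$, and (L2) holds with $I=g$.

For (L3), note that the leaf of $\xi_{i,r}$ lies in no tree after phase $i$. The distribution of this arm for phase $i$ gives expected level at most $v_i+\sigma r-2$. Its distribution for a phase $j<i$ gives at most $v_j+\sigma r+2\le v_i+\sigma r-2$. The conventions at the two ends of the ladder can only lower these expectations.

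There are at most $B+m\big(2L+B(\log_2L+2)\big)\le4mL\le n/2$ non-goal states, and hence at most $e$ pairs. Since $\Lambda\le d/(2\ell)$, Theorem 10 gives $gd\le d$.

Let $\tau$ be the largest even integer not exceeding $c_0mN/g=c_0Nd/(32\ell)$. Since $N=\Theta(e/\ell)$, we have $\tau=\Theta(ed/\ell^2)$, $\tau\le ed$, and $\tau/\Lambda=\Omega(N)=\Omega(C\ell)$. For large $C$, we have $N\ge N_0$, and each term in the parentheses of (3) is at most $(ed)^{-2}$. So (3) is less than $1/2$. The complexity thus exceeds $B\tau/2=\Omega(ed\min(n,d)/\ell^4)$. ∎

In this construction an arm acquires new successors in every phase. With a fixed branching factor, only its probabilities and the levels of its successors can change. The next theorem supplies a long sequence of such changes. From here on, constants may depend on $b$.

**Theorem 12** *Let $b\ge2$, let $J\ge2$ be a power of two, and let $B=J^{2b-3}$. There are a number $\varepsilon=\Theta(J^{1-b})$, distributions $p_i,p_i^*$ on $\{1,\dots,b\}$, and vectors $u_i\in[-\frac18,\frac18]^b$, for $i=1,\dots,B$, such that*

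1. *$p_i\cdot u_i=\varepsilon$, $p_i^*\cdot u_i=-\varepsilon$, and $p_j\cdot u_i\le-\varepsilon$ for all $j<i$,*
2. *$\mathrm{KL}(p_i\|p_i^*)=O(\varepsilon^2)$, and*
3. *$\sum_{i<B}\|u_{i+1}-u_i\|_\infty=O(1/\varepsilon)$.*

Proof: Put $k=b-2$ and $\eta=1/(2J^{k+1})$. There are $B$ pairs $(x,t)$ with

$$x\in\{0,\tfrac1J,\dots,\tfrac{J-1}J\}^k,\qquad t\in\{0,\eta,\dots,\tfrac12-\eta\}.$$

Sort them by their *layer* $\lfloor2J^2t\rfloor$, then lexicographically by $x$, and then by $t$. Let $(x_i,t_i)$ be the $i$th pair. Define affine functions on $\mathbb R^k\times\mathbb R$ by

$$f_i(x,c)=c+2x\cdot x_i-|x_i|^2-t_i.$$

Fix an affine bijection $\phi$ from $\mathbb R^{k+1}$ to the hyperplane $\sum_jp(j)=1$ of $\mathbb R^b$ that maps $[0,1]^k\times[-k-1,1]$ into the relative interior of the simplex. Set

$$p_i=\phi(x_i,\ t_i-|x_i|^2),\qquad p_i^*=\phi(x_i,\ t_i-|x_i|^2-\eta).$$

Let $u_i$ be the unique vector with $\phi(x,c)\cdot u_i=\gamma\,(f_i(x,c)+\eta/2)$ for all $(x,c)$. Here $\gamma>0$ depends only on $b$ and is small enough that $\|u_i\|_\infty\le\frac18$. Put $\varepsilon=\gamma\eta/2$.

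1. We have $f_i(x_j,t_j-|x_j|^2)=t_j-t_i-|x_i-x_j|^2$. Taking $j=i$ gives both equalities. For $j<i$ we need this value to be at most $-\eta$. That is clear if $t_j<t_i$. Otherwise the two pairs lie in the same layer and $x_j\ne x_i$, so $k\ge1$. The value is then at most $1/(2J^2)-1/J^2\le-\eta$.
2. The coordinates of $p_i$ and $p_i^*$ are bounded away from zero and differ by $O(\eta)$.
3. The vector $u_i$ is a Lipschitz function of $(x_i,t_i)$. If $k=0$, then $t_i$ increases and travels less than one in total. If $k\ge1$, there are $J^2$ layers. In each, including the move to the next layer, $x_i$ travels $O(J^{k-1})$ and $t_i$ travels $O(J^{k-2})$. The total is $O(J^{k+1})=O(1/\varepsilon)$. ∎

**Theorem 13** *For fixed $b\ge2$ and $n\ge d^3$, state spaces with branching factor at most $b$ have complexity $\Omega(ed^{2-1/(2b-2)}/\ell^4)$.*

Proof: By the one-state example, we may assume $d\ge C\ell^2$ for a large constant $C$. Take the objects of Theorem 12 and a power of two $L\ge B$. We fix $J$ and $L$ below. Put

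$$g=1,\qquad\sigma=1/\varepsilon,\qquad m=\lceil3\ell/\varepsilon\rceil,\qquad v_1=0,\qquad v_{i+1}=v_i+2\sigma\|u_{i+1}-u_i\|_\infty.$$

Each rung $r$ has $2B-1$ *groups*. A group consists of two parts:

- An *entry tree* is a complete binary tree in which the agent picks the child. Each of its $L$ leaves has $\lfloor e/n\rfloor$ actions, which are arms.
- There are $b$ *exit trees*, each a complete binary tree with $B$ leaves. Their states have one action each, and at inner states nature picks the child. Leaf $i$ of exit tree $j$ leads to $z_{i,r+1}$ with probability $\frac12+u_i(j)$, and otherwise to $z_{i,r-1}$.

The possible successors of an arm are the roots of the $b$ exit trees of its group.

In each phase, $B$ groups per rung are in use. Without a reset, $z_{i,r}$ leads to a binary tree of its own, in which the agent picks one of these groups. So $N=BL\lfloor e/n\rfloor$. After phase $i$ the group that contains $\xi_{i,r}$ is *retired*, and, if $i<B$, an unused group takes its place.

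An arm has the distribution $p_i$ for every phase $i$ in which its group is in use, except that $\xi_{i,r}$ has $p_i^*$ in place of $p_i$. In the exit trees of a group retired after phase $i$, we delete those choices of nature that leave the paths from the root to the leaves $1,\dots,i$. The branching factor is at most $b$.

In phase $i$, nature uses $p_i$ or $p_i^*$ and steers the agent to leaf $i$ of the exit tree. The signal consists of the index of that tree and the subsequent move. Given the index, the move does not depend on the arm. By parts 1 and 2 of Theorem 12, (L2) holds with some $I=\Theta(\varepsilon^2)$.

For (L3), note that our offsets make $v_i+2\sigma u_i(j)$ nondecreasing in $i$ for every $j$. In the group of $\xi_{i,r}$, nature can reach only the leaves $1,\dots,i$ from the root of an exit tree. So exit tree $j$ leads to expected level at most $v_i+\sigma r+2\sigma u_i(j)$. Every distribution $p$ of the arm $\xi_{i,r}$ is either $p_i^*$ or some $p_{i'}$ with $i'<i$. By part 1 of Theorem 12, the expected level of the next hub is at most

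$$v_i+\sigma r+2\sigma\,p\cdot u_i\le v_i+\sigma r-2.$$

It remains to choose the sizes. As long as $B,L\le n$, (L1) holds with $R=O(\ell)$. Part 3 of Theorem 12 gives $\Lambda=O(\ell/\varepsilon^2)$. So Theorem 10 bounds $gd$ by $O(\ell^2/\varepsilon^2)$. Let $J$ be the largest power of two for which this bound is at most $d$. Then

$$\varepsilon^{-2}=\Theta(d/\ell^2),\qquad B=\Theta\big((d/\ell^2)^{1-1/(2b-2)}\big),\qquad m=O(\sqrt d).$$

For $L\ge B$ the number of states is $\Theta(mBL)$. Since $mB^2=O(d^{5/2})$ and $n\ge d^3$, for large $C$ we can choose $L\ge B$ so that the number of non-goal states is $\Theta(n)$ and at most $n/2$. There are then at most $e$ pairs, and $mN=\Theta(e)$.

Let $\tau$ be the largest even integer not exceeding $\min(c_0mN/I,\ ed)$. Then $\tau=\Theta(ed/\ell^2)$ and $\tau/\Lambda=\Omega(e/\ell)=\Omega(C\ell)$. As in Theorem 11, for large $C$ we have $N\ge N_0$, and (3) is less than $1/2$. The complexity thus exceeds $B\tau/2=\Omega(ed^{2-1/(2b-2)}/\ell^4)$. ∎

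**Theorem 14** *Let $e\ge n\ge1$ and $d\ge2$, with $d$ known to the agent. When nature picks the distributions, the complexity of goal-directed exploration is*

1. *$\tilde\Theta(ed\min(n,d))$ without a restriction on the branching factor, and Q-learning (Alg1) attains this if $n\ge d$;*
2. *$\tilde\Theta(ed^{3/2})$ for branching factor at most two, if $n\ge d^3$;*
3. *$\tilde\Theta(ed^{7/4})$ for branching factor at most three, if $n\ge d^3$; and*
4. *$\tilde\Omega(ed^{2-1/(2b-2)})$ and $\tilde O(ed^2)$ for branching factor at most a fixed $b\ge4$, if $n\ge d^3$.*

Proof: Part 1 follows from Theorems 3, 5 and 11. Parts 2 and 3 follow from Theorems 7 and 13, because $1+b/4=2-1/(2b-2)$ for $b=2$ and $b=3$. Part 4 follows from Theorems 3 and 13. ∎

We have not determined the exponent for fixed $b\ge4$, nor the exact logarithmic factors. We make no claim about the computation time of Alg2 and Alg3.
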